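# Efficient borrowing and negative transfer in hierarchical Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical mixtures built on normalized random measures are meant to borrow information across groups and to quantify the uncertainty that remains. We study whether they do so correctly when the root of the hierarchy is a Pitman–Yor process, the hyperparameters are fixed, and samples of comparable size come from a fixed number of finite univariate Gaussian mixtures.

If some component is common to all groups, Dirichlet processes at the group level yield an oracle Bernstein–von Mises theorem. Credible intervals for regular functionals are then asymptotically those of a statistician who knows the number of components and which groups share them. An iterated gamma intensity achieves this for every sharing pattern. Both results allow unknown variances.

If no component is common to all groups, generalized gamma intensities of index $\sigma$, including the inverse Gaussian, make borrowing harmful. With known variance and bounded means, the densities are recovered at the exact rate $n^{-1/(2+\sigma)}$, polynomially slower than in separate analyses with the same prior. In some group, pointwise credible intervals cover the true density on a vanishing fraction of any bounded interval. With unknown variances, and a base measure whose tails in the mean are no lighter than Gaussian, the mixing measures are recovered at best at a logarithmic rate.

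**Keywords:** Bayesian nonparametrics; Bernstein–von Mises theorem; Borrowing of information; Hierarchical Dirichlet process; Normalized random measures; Pitman–Yor process.

## 1 Introduction

Suppose that real observations $Y_{li}$, $i=1,\dots,n^{(l)}$, are collected from related populations $l=1,\dots,d$. A partially exchangeable mixture model gives each population its own mixing measure $\tilde p_l$ and lets the prior tie these measures together. The best known construction is the hierarchical Dirichlet process (HDP) of Teh et al. (2006), which Camerlenghi et al. (2019) extended to normalized random measures with independent increments (NRMIs). Lijoi et al. (2020) placed a Pitman–Yor (PY) process at the root, obtaining the hierarchical NRMI-PY mixture

$$
\begin{aligned}
(Y_{li}\mid \tilde p_l)&\overset{\text{ind}}{\sim} f_l=\int K(\cdot\,;\phi)\,\tilde p_l(\mathrm d\phi),\\
(\tilde p_l\mid\tilde p_0)&\overset{\text{iid}}{\sim}\text{NRMI}(c,\rho,\tilde p_0),\qquad \tilde p_0\sim\text{PY}(\sigma_0,c_0,P_0).
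\end{aligned}\tag{1}
$$

They devised a conditional Gibbs sampler for a truncation of (1), with gamma, stable or inverse Gaussian intensity $\rho$. The purpose of that sampler is to deliver credible intervals, also for nonlinear functionals, and they attribute the narrow posterior in their application partly to borrowing across groups. Two questions remain: whether such intervals can be trusted, and whether the borrowing is beneficial.

We answer both when the kernel is Gaussian and each population is a finite mixture, as in their simulation study. The hyperparameters and $d$ are fixed, and the sample sizes grow proportionally. The answers depend on $\rho$ and on whether some component belongs to every group.

If such a component exists and $\rho$ is the gamma intensity, the posterior is asymptotically that of the parametric model in which the number of components and the sharing pattern are known. Replacing the gamma process by an iterated gamma process gives the same conclusion for every sharing pattern.

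The inverse Gaussian intensity behaves very differently when no common component exists. With a location kernel on a compact interval, the joint analysis has error of order $n^{-2/5}$, although the same prior applied to each group separately has error $O(\sqrt{\log n/n})$. The posterior spread is of smaller order than this error, so coverage is lost. With a location–scale kernel and the usual base measures, some $\tilde p_l$ puts mass at least of order $(\log n)^{-4}$ away from its true components.

The closest earlier results give rates rather than limit distributions. Rousseau and Mengersen (2011) showed that suitable Dirichlet priors empty the extra components of an overfitted finite mixture. Ascolani (2026) proved that a polynomially small share of the observations falls in the extra components of a single Dirichlet process mixture. Ohn and Lin (2023) obtained optimal rates with priors depending on the sample size. For the HDP with a growing number of groups, Nguyen (2016) proved contraction of the base measure and gave upper bounds showing that a group can gain from the others. We are not aware of an earlier published efficiency theorem for (1), or of a proof that it can lose a power of $n$ against separate analyses.

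Section 2 introduces the priors and the oracle model. Section 3 deals with efficient borrowing and Section 4 with negative transfer. Section 5 applies the results to the simulation design of Lijoi et al. (2020). Proofs are collected in the Appendix.

## 2 Preliminaries and background

### 2.1 Hierarchical NRMI-PY mixtures

Let $\sigma_0\in[0,1)$, $c_0>-\sigma_0$ and $c>0$. Write $\tilde p_0=\sum_h w_h\delta_{\phi_h}$, where $\phi_h\overset{\text{iid}}{\sim}P_0$ and $w_h=\nu_h\prod_{i<h}(1-\nu_i)$, with independent $\nu_h\sim\text{BETA}(1-\sigma_0,c_0+h\sigma_0)$. Let $\psi(u)=\int(1-\mathrm e^{-us})\rho(\mathrm ds)$. Then

$$
\tilde p_l=\sum_{h\ge1}\pi_{lh}\delta_{\phi_h},\qquad \pi_{lh}=\frac{\zeta_{lh}}{\sum_{h'}\zeta_{lh'}},\qquad \mathbb E(\mathrm e^{-u\zeta_{lh}}\mid w)=\mathrm e^{-cw_h\psi(u)},\tag{2}
$$

where the $\zeta_{lh}$ are independent given $w$, and the locations are independent of all the weights.

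The posterior description of the PY process (Pitman, 1996, Corollary 20), applied to a sample of $k$ distinct values, gives, for measurable $F\ge0$,

$$
\mathbb E\sum_{\mathbf h}F(w_{h_1},\dots,w_{h_k})=C_k\int F(x)\,x_0^{\,c_0+k\sigma_0-1}\prod_{j=1}^k x_j^{-1-\sigma_0}\,\mathrm dx .\tag{3}
$$

Here $\mathbf h$ runs over $k$-tuples of distinct indices, $C_k>0$, and the integral is over $x_1,\dots,x_k>0$ with $x_0=1-\sum_{j\ge1}x_j>0$.

**Example 1 (Gamma process).** *If $\psi(u)=\log(1+u)$, the $\tilde p_l$ are Dirichlet processes given $\tilde p_0$, and $\zeta_{lh}\sim\text{GAMMA}(a_{lh},1)$ with $a_{lh}=cw_h$. The HDP is the case $\sigma_0=0$.*

**Example 2 (Iterated gamma process).** *Let $\psi(u)=\log\{1+\log(1+u)\}$. Equivalently, draw $a_{lh}\sim\text{GAMMA}(cw_h,1)$ independently and then $\zeta_{lh}\sim\text{GAMMA}(a_{lh},1)$. The weights remain Dirichlet given $a=(a_{lh})$. This exponent also describes the marginals of the gamma–gamma vector of Catalano and Del Sole (2025). There the inner gamma process is shared, whereas here each group has its own.*

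**Example 3 (Stable and generalized gamma processes).** *For $\sigma\in(0,1)$, the stable intensity is $\rho(\mathrm ds)=\sigma s^{-1-\sigma}\mathrm ds/\Gamma(1-\sigma)$, with $\psi(u)=u^\sigma$. Multiplying it by $\mathrm e^{-s}$ gives the generalized gamma intensity, with $\psi(u)=(1+u)^\sigma-1$ (Lijoi et al., 2007). For $\sigma=1/2$ the latter yields the normalized inverse Gaussian process.*

We consider two kernels, with parameter space $\Theta\subset\mathbb R^q$.

- The *location–scale kernel* is $K(y;\phi)=\mathrm N(y;\mu,v)$, with $\phi=(\mu,v)\in\Theta=\mathbb R\times(0,\infty)$.
- The *location kernel* is $K(y;\phi)=\mathrm N(y;\phi,1)$, with $\Theta$ a compact interval.

In both cases $P_0$ has a continuous and positive density on $\Theta$. We write $\Pi$ for the prior and $\Pi(\cdot\mid Y)$ for the posterior.

### 2.2 Finite mixtures with shared components

Let $\phi_1^*,\dots,\phi_k^*$ be distinct interior points of $\Theta$. A *sharing pattern* is a family of nonempty sets $S_1,\dots,S_d$ with union $\{1,\dots,k\}$. Under the true law $\mathbb P^*$ the observations are independent, and

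$$
Y_{li}\sim f_l^*=\int K(\cdot\,;\phi)\,G_l^*(\mathrm d\phi),\qquad G_l^*=\sum_{j\in S_l}p^*_{lj}\delta_{\phi_j^*},\qquad p^*_{lj}>0 .
$$

A *common component* is an element of $\bigcap_l S_l$; one always exists when $d=1$. Throughout, $n=\sum_l n^{(l)}\to\infty$ and $n^{(l)}/n\to\lambda_l>0$, with everything else fixed. Limits of random quantities are in $\mathbb P^*$-probability.

The *oracle model* knows $k$ and the sharing pattern. Its parameter $\vartheta$ consists of the $k$ locations and the free weights, and has dimension $D=kq+\sum_l(|S_l|-1)$. Denote its mixing measures and densities by $G_{l,\vartheta}$ and $f_{l,\vartheta}$, and the true parameter by $\vartheta^*$. If $I_l$ is the Fisher information at $\vartheta^*$ of one observation from group $l$, put

$$
I=\sum_{l}\lambda_lI_l,\qquad \Delta_n=\frac1{\sqrt n}\,I^{-1}\sum_{l,i}\nabla\log f_{l,\vartheta^*}(Y_{li}).
$$

The matrix $I$ is nonsingular by Lemma 1 in the Appendix, and $\Delta_n$ converges in law to $\mathrm N(0,I^{-1})$.

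To compare (1) with the oracle, fix small disjoint closed balls $V_j$ centred at the $\phi_j^*$. Among the indices $h$ with $\phi_h\in V_j$, let $h_j$ maximize $\sum_l\pi_{lh}$. Set

$$
r_l=1-\sum_{j\in S_l}\pi_{lh_j},\qquad r=\max_l r_l,
$$

and let $\vartheta$ consist of the locations $\phi_{h_j}$ and the weights $\pi_{lh_j}/(1-r_l)$, $j\in S_l$. Then

$$
\tilde p_l=(1-r_l)\,G_{l,\vartheta}+r_lR_l\tag{4}
$$

for a probability measure $R_l$. The *spurious mass* $r_l$ includes the weight that group $l$ gives to components found only in other groups.

**Definition 1.** *The posterior has the oracle property if $\Pi(\sqrt n\,r>\eta\mid Y)\to0$ for every $\eta>0$, and*

$$
d_{\text{TV}}\Big(\Pi\{\sqrt n(\vartheta-\vartheta^*)\in\cdot\mid Y\},\ \mathrm N(\Delta_n,I^{-1})\Big)\to0 .
$$

The property does not depend on the choice of the balls. Indeed, a $k$-tuple of indices for which $r$ and $|\vartheta-\vartheta^*|$ are small enough must equal $(h_1,\dots,h_k)$.

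## 3 Efficient borrowing of information

**Theorem 1.** *Take either kernel and any $c$, $c_0$, $\sigma_0$ as above. The posterior has the oracle property*

*(i) for the gamma intensity, if there is a common component;*

*(ii) for the iterated gamma intensity, whatever the sharing pattern.*

The consequence for uncertainty quantification concerns functionals

$$
\chi=F\Big(\int t_1\,\mathrm d\tilde p_{l_1},\dots,\int t_s\,\mathrm d\tilde p_{l_s}\Big),
$$

where the $t_i$ are bounded, measurable and continuously differentiable near the true atoms, and $F$ is continuously differentiable near the true value of its argument. Probabilities of events, conditional probabilities and contrasts between groups have this form. Let $\chi^*$ be the true value, and $\dot\chi$ the gradient at $\vartheta^*$ in the oracle model.

**Corollary 1.** *In either case of Theorem 1, suppose that $\dot\chi\ne0$ and put $\tau^2=\dot\chi^\top I^{-1}\dot\chi$. The equal-tailed credible interval of level $1-\alpha\in(0,1)$ for $\chi$ has endpoints*

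$$
\chi^*+n^{-1/2}\{\dot\chi^\top\Delta_n\pm z_{1-\alpha/2}\,\tau+o_{\mathbb P^*}(1)\},
$$

*where $z_{1-\alpha/2}$ is the standard normal quantile. Its frequentist coverage tends to $1-\alpha$.*

The variance $\tau^2$ is the efficiency bound of the oracle model. Information about a component is therefore pooled across exactly the groups that contain it, and ignorance of the pattern costs nothing to first order. Since $I-\lambda_lI_l$ is positive semidefinite, the limiting variance for a functional of group $l$ is never larger than that of an oracle who sees only that group.

The mechanism is as follows. Given the shapes $a_{lh}$, the spurious mass has a beta law, and the data drive its first shape parameter down to order $1/\log n$. Then $\log r$ is spread over a range of order at least $\log n$, and it is unlikely to fall near the value $-\frac12\log n$, where it would disturb the limit. A similar shrinkage of a random concentration parameter underlies the results of Ascolani et al. (2023). With the gamma intensity the shapes must add up to $c$, and a common component is needed to absorb this total. The iterated gamma intensity removes the constraint.

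**Remark 1.** *For the location–scale kernel, infinite mixing measures are not identifiable, and the second-order identifiability used by Rousseau and Mengersen (2011) fails (Ho and Nguyen, 2016). The proof of Theorem 1 needs neither property. It bounds the prior probability that a mixture fits the data without being close to the form (4) with small $r$, using only first-order linear independence and analyticity.*

For the location kernel there is a converse.

**Theorem 2.** *With the location kernel, the oracle property fails*

*(i) for the gamma intensity, if there is no common component;*

*(ii) for the stable and generalized gamma intensities with $\sigma_0>0$, whatever the sharing pattern.*

In particular, an HDP location mixture has the oracle property if and only if the groups have a common component.

## 4 Negative transfer

For generalized gamma intensities much more than efficiency can be lost. Call a nonempty set of groups $\mathcal L\subset\{1,\dots,d\}$ *discordant* if $\bigcap_{l\in\mathcal L}S_l=\emptyset$. Such a set exists precisely when there is no common component. Let $\mathcal C_{nl}(y)$ be the equal-tailed credible interval for $f_l(y)$, at any fixed level in $(0,1)$.

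**Theorem 3.** *Take the location kernel. For the generalized gamma intensity, put $\varepsilon_n=n^{-1/(2+\sigma)}$ and let $\mathcal L$ be discordant. Then:*

*(i) There are constants $0<b<M<\infty$ such that*

$$
\Pi\Big(b\,\varepsilon_n\le\max_{l\in\mathcal L}\|f_l-f_l^*\|_1\le\max_{l\le d}\|f_l-f_l^*\|_1\le M\varepsilon_n\;\Big|\;Y\Big)\to1 .
$$

*(ii) For every bounded interval $B$,*

$$
\min_{l\in\mathcal L}\ \mathrm{Leb}\{y\in B:\ f_l^*(y)\in\mathcal C_{nl}(y)\}\to0 .
$$

*In contrast:*

*(iii) For the generalized gamma intensity with a common component, and for the gamma and stable intensities with any sharing pattern, there is $M<\infty$ such that*

$$
\Pi\Big(\max_l\|f_l-f_l^*\|_1\le M\sqrt{\log n/n}\;\Big|\;Y\Big)\to1 .
$$

Part (iii) covers $d=1$. The same prior, fitted to each group separately, is thus polynomially more accurate than the joint analysis. If the $S_l$ are pairwise disjoint, every pair of groups is discordant, so all groups but at most one are affected.

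**Example 4 (Two normal samples).** *Let $f_1^*=\mathrm N(0,1)$ and $f_2^*=\mathrm N(1,1)$. Under the inverse Gaussian intensity and the location kernel, the larger of the two posterior errors has order $n^{-2/5}$. In at least one group, the 95% pointwise intervals cover the true density on a vanishing fraction of any bounded interval.*

The cause is that $\tilde p_0$ must put its mass somewhere, and every location is foreign to some group. A generalized gamma process gives weight below $\varepsilon$ to a set of appreciable base mass with probability only about $\exp(-C\varepsilon^{-\sigma})$. Balancing this cost against the likelihood cost $n\varepsilon^2$ gives $\varepsilon_n$.

With unknown variances the posterior has a cheaper option. It can rewrite the true components as mixtures of narrower ones, some of which all the groups share. The damage then appears in the mixing measures.

**Theorem 4.** *Take the location–scale kernel and the generalized gamma intensity. Suppose that, for $v$ in any compact subset of $(0,\infty)$, the density of $P_0$ is at least $C^{-1}\mathrm e^{-C\mu^2}$ for some $C$. If $\mathcal L$ is discordant, there is $b>0$ such that*

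$$
\Pi\Big(\max_{l\in\mathcal L}\ \tilde p_l\Big(\Theta\setminus\bigcup_{j\in S_l}V_j\Big)\ge b\,(\log n)^{-2/\sigma}\;\Big|\;Y\Big)\to1 .
$$

The mixing measures therefore cannot contract faster than $(\log n)^{-2/\sigma}$ in the bounded Lipschitz metric. On the same data, the iterated gamma intensity attains the rate $n^{-1/2}$ by Theorem 1.

**Remark 2.** *Theorem 3 also holds, with the same proof, when $\tilde p_0$ is truncated at a fixed level $H>k$, as in the sampler of Lijoi et al. (2020). It does rely on $c$ being fixed. Under a gamma hyperprior on $c$, inequality (13) below, with $T=1$ and $c\in[\varepsilon^2/2,\varepsilon^2]$, gives polynomial prior mass and restores the rate in part (iii).*

## 5 Illustration

The simulation study of Lijoi et al. (2020) uses the location–scale kernel, with a normal prior on the mean and a gamma prior on the precision. This base measure meets all the assumptions above. There are seven components and five groups, with

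$$
S_1=\{2,4,5\},\quad S_2=\{1,4,5\},\quad S_3=\{1,3,4,6\},\quad S_4=\{2,3,4,6\},\quad S_5=\{4,5,7\}.
$$

Component 4 is common. As the samples grow in proportion, Theorem 1 shows that the untruncated versions of their two Dirichlet specifications reproduce the inference of the oracle model, which has dimension $D=26$.

Now remove component 4 from a single group. No common component is left. By Theorem 4, the untruncated inverse Gaussian specification then misplaces a mass at least of order $(\log n)^{-4}$. The iterated gamma intensity retains the oracle property.

These conclusions are asymptotic, and they do not contradict that study, which concerns the number of clusters at a fixed sample size. They also leave open the cases of a growing number of groups, of true densities that are not finite mixtures, and of the latent class kernel.

## A Appendix

Write $L=\log n$, and take $n$ large. The letters $b$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

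Let $\mathbb P$ be the joint law under (1) of the parameters, the allocations of observations to atoms, and the data. Let $m_n$ be the ratio of the marginal density of the data to their true density. For any event $F$, any event $E$ determined by the data, and $x>0$,

$$
\mathbb E^*\big[\Pi(F\mid Y)\,1\{E,\ m_n\ge x\}\big]\le\mathbb P(F\cap E)/x,\tag{5}
$$

because $\mathbb E^*[\Pi(F\mid Y)1_E\,m_n]=\mathbb P(F\cap E)$. This device is standard; see Castillo (2008) for its use in lower bounds.

### A.1 Proof of Theorem 1 and Corollary 1

For the location–scale kernel, let $\bar\Theta$ be the one-point compactification of $\mathbb R\times[0,\infty)$. Extend the kernel by $\delta_\mu$ at $(\mu,0)$ and by $\delta_\infty$ at infinity. For the location kernel, let $\bar\Theta=\Theta$.

Take a dense sequence $(e_i)$ in the unit ball of $C(\mathbb R\cup\{\infty\})$, and define

$$
\mathbf e(y)=(2^{-i}e_i(y))_{i\ge1}\in\ell^2,\qquad\Phi(\phi)=\int\mathbf e(y)K(\mathrm dy;\phi),\qquad\Phi(G)=\int\Phi\,\mathrm dG .
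$$

The map $\Phi$ is continuous on $\bar\Theta$. It is real analytic in the interior of $\Theta$, since the Gaussian density extends holomorphically in $\phi$ with a locally uniform integrable bound. Write $\dot\Phi$ for its derivative.

**Lemma 1.** *If the $V_j$ are small enough, there are $b,\kappa>0$ such that the following hold for all $\theta_j\in V_j$.*

*(i) Let $M_j$ be any average of values of $\dot\Phi$ on the ball concentric with $V_j$ and of twice its radius. Then, for $\alpha_j\in\mathbb R$ and $\beta_j\in\mathbb R^q$,*

$$
\Big\|\sum_j\alpha_j\Phi(\theta_j)+\sum_jM_j\beta_j\Big\|\ge b\sum_j(|\alpha_j|+|\beta_j|).
$$

*(ii) For $\theta\in\Theta$, the system formed by $\Phi(\theta)$, the $\Phi(\theta_j)$ and the columns of the $\dot\Phi(\theta_j)$ has smallest singular value at least $b\min\{1,|\theta-\theta_1|,\dots,|\theta-\theta_k|\}^\kappa$.*

*Proof.* We claim that the values of $\Phi$ at finitely many distinct points of $\bar\Theta$, together with its partial derivatives at those of the points interior to $\Theta$, are linearly independent. A vanishing combination gives a vanishing signed measure, so the coefficient of $\delta_\infty$ is zero. Taking Fourier transforms gives

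$$
\sum_j P_j(t)\exp(\mathrm i\mu_jt-v_jt^2/2)=0,
$$

where the coefficients of the polynomials $P_j$ are nonzero multiples of those of the combination. Let $v$ be the smallest $v_j$. Then $\sum_{v_j=v}P_j(t)\mathrm e^{\mathrm i\mu_jt}\to0$ as $t\to\infty$. The frequencies are distinct, so these $P_j$ vanish. Induction proves the claim.

Part (i) follows from the claim at the $\phi_j^*$ and continuity.

For (ii), the Gram determinant is continuous on $\prod_jV_j\times\bar\Theta$. It vanishes only where $\theta$ equals some $\theta_j$, and it is analytic near that set. By the Łojasiewicz inequality (Bierstone and Milman, 1988), the modulus of an analytic function is bounded below, on compact sets, by a constant times a power of the distance to its zero set. Away from the zero set we use compactness. The vectors are bounded, so the bound on the determinant gives (ii). ∎

Part (i) will be used through the identity

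$$
x\Phi(\theta)-x'\Phi(\theta')=(x-x')\Phi(\theta')+xM(\theta-\theta'),
$$

where $M$ is the average of $\dot\Phi$ along the segment. In particular,

$$
\sum_{j\in S_l}\big(|x_j-p^*_{lj}|+|\theta_j-\phi_j^*|\big)\le C\Big\|\sum_{j\in S_l}x_j\Phi(\theta_j)-\Phi(G_l^*)\Big\|,\qquad\theta_j\in V_j .\tag{6}
$$

Under both intensities of the theorem, $\pi_l=(\pi_{lh})_h$ is, given $a$, a Dirichlet process on the integers with total mass $a_{l\cdot}=\sum_ha_{lh}$. Call an event *negligible* if its $\mathbb P$-probability is smaller than every power of $1/n$. Since $a_{l\cdot}$ is constant or gamma distributed, the complement of $\mathcal A=\{\max_la_{l\cdot}\le L^2\}$ is negligible.

After $N=\lfloor L^4\rfloor$ stick-breaking steps, the mass left in $\pi_l$ is $\exp(-\Gamma_N/a_{l\cdot})$, with $\Gamma_N\sim\text{GAMMA}(N,1)$. This is at most $1/n$ outside a negligible event. Hence, outside a negligible event,

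$$
\text{every set of indices of }\pi_l\text{-mass }x\ge2/n\text{ contains an index of weight at least }x/(2L^4).\tag{7}
$$

Now fix $m$ and sets $J_1,\dots,J_d$ with union $\{1,\dots,m\}$. For an $m$-tuple $\mathbf h$ of distinct indices and each nonempty $J_l$, put

$$
s_l=\sum_{i\in J_l}\pi_{lh_i},\qquad x_{li}=\pi_{lh_i}/s_l\quad(i\in J_l).
$$

Let $\omega$ collect $a$, the $s_l$, the weights $\pi_{lh}$ with $h\notin\{h_i:i\in J_l\}$, and the locations outside $\mathbf h$. The $\tilde p_l$ are functions of $(x,\phi_{\mathbf h},\omega)$. Given $a$, these three elements are independent, and the $x_l$ are independent Dirichlet vectors. We write $\mathrm dx$ for Lebesgue measure on the product of their simplices.

**Lemma 2.** *Let $F_{\mathbf h}\subset\mathcal A$ be events determined by $(x,\phi_{\mathbf h},\omega)$ on which every $s_l\ge L^{-5}$. Then*

$$
\sum_{\mathbf h}\Pi(F_{\mathbf h})\le L^C\sup_{\mathbf h,\omega}\int1_{F_{\mathbf h}}\frac{\mathrm dx\;P_0^m(\mathrm d\phi_{\mathbf h})}{\prod_{l}\prod_{i\in J_l}x_{li}} .
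$$

*Proof.* Bounding the $\text{BETA}(\alpha,\beta+1)$ probability of $[0,x]$ from below gives

$$
\frac{\Gamma(1+\alpha+\beta)}{\Gamma(1+\alpha)\Gamma(1+\beta)}\,x^\alpha(1-x)^\beta\le1 .\tag{8}
$$

By induction the analogous inequality holds for any number of variables. So the density of $x_l$ given $a$ is at most $B_l^{-1}\prod_{i\in J_l}(a_{lh_i}/x_{li})$, where $B_l=\sum_{i\in J_l}a_{lh_i}$. By Markov's inequality, $\Pi(s_l\ge L^{-5}\mid a)\le L^5B_l/a_{l\cdot}$.

The groups are independent given $a$. On $\mathcal A$ it follows that $\Pi(F_{\mathbf h}\mid a)$ is at most the supremum in the statement times $L^C\prod_l\prod_{i\in J_l}(a_{lh_i}/a_{l\cdot})$. Each $i$ belongs to some $J_l$, so these products sum over $\mathbf h$ to at most one. ∎

Define

$$
\mathcal M=\Big\{\max_l\|\Phi(\tilde p_l)-\Phi(G_l^*)\|\le Ln^{-1/2}\Big\},\qquad\mathcal N=\{|\vartheta-\vartheta^*|\le n^{-1/3}\}.
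$$

**Lemma 3.** *For $0<\delta<1/(4D+4)$ there is $\gamma>0$ such that*

$$
\Pi\Big(\mathcal M\setminus\big(\mathcal N\cap\{r\le n^{-1/2+\delta}\}\big)\Big)=O(n^{-D/2-\gamma}).
$$

*Proof.* We work on $\mathcal M\cap\mathcal A$ and assume (7).

*Step [1]: mixing measures far from the truth.* Let $U_l$ be the weakly open set of probability measures on $\bar\Theta$ that give mass greater than $p^*_{lj}/2$ to the interior of $V_j$, for each $j\in S_l$. The set $\{G\notin U_l:\Phi(G)=\Phi(G^*_l)\}$ is compact. By linear independence, each of its elements has infinite support.

For such a $G$, choose $m=D+2$ support points. Take disjoint open neighbourhoods $W_1,\dots,W_m$ of them, so small that $\Phi(\theta_1),\dots,\Phi(\theta_m)$ are uniformly linearly independent for $\theta_i\in W_i$. For some $\eta>0$, the open set $\{G':G'(W_i)>\eta\text{ for all }i\}$ contains $G$. By compactness, for large $n$ a fixed finite family of these sets covers all values $\tilde p_l\notin U_l$ allowed by $\mathcal M$.

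In any one of these sets, (7) provides an atom of weight at least $L^{-5}$ in each $W_i$. Apply Lemma 2 with $J_l=\{1,\dots,m\}$ and the other sets empty. For fixed locations and $\omega$, the event $\mathcal M$ confines $x_l$ to a set of diameter $L^Cn^{-1/2}$. Therefore this case has probability at most $L^Cn^{-(D+1)/2}$.

We may now assume that $\tilde p_l\in U_l$ for all $l$. For $j\in S_l$, let $h(l,j)$ index the heaviest atom of $\tilde p_l$ in $V_j$. Its weight is at least $L^{-5}$. Put $r_l'=1-\sum_{j\in S_l}\pi_{l,h(l,j)}$. There are finitely many patterns of coincidences among the indices used below, and we treat each pattern separately.

*Step [2]: all $r_l'\le n^{-1/2+\delta}$.* By (6), the weights and locations of the atoms $h(l,j)$ are within $Cn^{-1/2+\delta}$ of their true values. If only $k$ distinct indices occur, they are the $h_j$ of Section 2.2, and $\mathcal N\cap\{r\le n^{-1/2+\delta}\}$ holds.

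Otherwise, apply Lemma 2 to the tuple of distinct indices, with $J_l$ corresponding to $\{h(l,j):j\in S_l\}$. The pair $(x,\phi_{\mathbf h})$ has dimension at least $D+1$. This gives the bound $L^Cn^{-(D+1)(1/2-\delta)}\le L^Cn^{-D/2-1/4}$.

*Step [3]: $r'_{l_0}>n^{-1/2+\delta}$ for some $l_0$.* By (7), there is an index $h'$, different from the $h(l_0,j)$, with $\pi_{l_0h'}\ge n^{-1/2+\delta}L^{-5}$. Apply Lemma 2 to the distinct indices among $h'$ and all the $h(l,j)$. Take $J_l$ as in Step [2], with $h'$ added for group $l_0$. Write $x'$ for the coordinate of $x_{l_0}$ attached to $h'$. Then $x'\ge n^{-1/2+\delta}L^{-5}$, and all other coordinates of $x$ are at least $L^{-5}$.

For each $j\le k$, choose a leading index $i_j$ among the $h(l,j)$, taking $i_j=h(l_0,j)$ when $j\in S_{l_0}$. Each $i_j$ has weight at least $L^{-5}$ in some group. We integrate first over

$$
\xi=(x,\phi_{i_1},\dots,\phi_{i_k})\in\mathbb R^{D+1},
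$$

keeping $\omega$ and the other locations fixed. The map $\Psi(\xi)=(\Phi(\tilde p_l))_{l\le d}$ has bounded second derivatives on its convex domain, uniformly in the fixed variables. The density of $P_0$ is bounded near the $V_j$. Let $\eta=n^{-\gamma_1}$, where $\gamma_1=\delta/\{4\kappa(D+1)\}$. There are three cases.

(a) *The index $h'$ is leading.* Then $h'=i_j$ for some $j\notin S_{l_0}$. In each group and each ball, at most one weight and one location vary. By Lemma 1(i), the admissible $\xi$ form a set of diameter $L^Cn^{-1/2}$. Allowing for the factor $1/x'$, the contribution is at most $L^Cn^{-D/2-\delta}$.

(b) *The index $h'$ is not leading, and $\min_j|\phi_{h'}-\phi_{i_j}|\ge\eta$.* Use Lemma 1(ii) in group $l_0$ and Lemma 1(i) in the other groups. At each admissible $\xi$, the derivative of $\Psi$ has smallest singular value at least $s=b\eta^\kappa L^{-5}$. Two admissible points therefore satisfy

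$$
s|\xi-\xi'|-C|\xi-\xi'|^2\le CLn^{-1/2}.
$$

Cover the domain by $O(s^{-D-1})$ cubes whose side is a small multiple of $s$. In each cube the admissible set has diameter at most $CLn^{-1/2}/s$. Its total volume is at most $C(Ln^{-1/2}s^{-2})^{D+1}\le L^Cn^{-(D+1)/2+\delta/2}$. With the factor $1/x'$, the contribution is at most $L^Cn^{-D/2-\delta/2}$.

(c) *The index $h'$ is not leading, and $|\phi_{h'}-\phi_{i_j}|<\eta$ for some $j$.* Substitute $\phi_{h'}=\phi_{i_j}+z$, and hold $z$ and $x'$ fixed. The two atoms now move together. In group $l$, their displacement contributes $(\pi_{li_j}+\pi_{lh'})M_j$ times the increment of $\phi_{i_j}$, with $M_j$ an average as in Lemma 1(i). That lemma confines the remaining $D$ coordinates to a set of diameter $L^Cn^{-1/2}$. Since $\int\mathrm dx'/x'\le L$ and $z$ ranges over a set of volume at most $C\eta$, the contribution is at most $L^Cn^{-D/2-\gamma_1}$. ∎

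We next describe the prior near the oracle model. Take $m=k$ and $J_l=S_l$, and define $\vartheta$ and $r$ from each tuple $\mathbf h$ as in Section 2.2. The events $\mathcal N\cap\{r\le n^{-1/3}\}$ are disjoint for different $\mathbf h$, and on each of them $\mathbf h$ is the tuple of that section. Put

$$
B_l=\sum_{j\in S_l}a_{lh_j},\quad A_l=a_{l\cdot}-B_l,\quad A=\sum_lA_l,\quad W=\prod_l\frac{\Gamma(A_l+B_l)}{\Gamma(A_l+1)\Gamma(B_l)} .
$$

Given $a$, the $r_l$ are independent $\text{BETA}(A_l,B_l)$ variables. They are independent of $\vartheta$, whose density $g_{\mathbf h}$ is a product of Dirichlet densities and densities of $P_0$. Uniformly on $\mathcal A$, we have $g_{\mathbf h}(\vartheta)\sim g_{\mathbf h}(\vartheta^*)$ on $\mathcal N$, and $(1-r_l)^{B_l-1}\to1$ for $r_l\le n^{-1/3}$. Consequently

$$
\Pi(\varepsilon_1<r\le\varepsilon_2\mid a)\sim W(\varepsilon_2^A-\varepsilon_1^A),\qquad0\le\varepsilon_1<\varepsilon_2\le n^{-1/3}.\tag{9}
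$$

Set

$$
Z_n(t)=\mathbb E\sum_{\mathbf h}1_{\mathcal A}\,g_{\mathbf h}(\vartheta^*)\,W\mathrm e^{-tA}.
$$

For $\mathrm e^{-t}\le n^{-1/3}$, the measure $\Pi(\vartheta\in\cdot,\ r\le\mathrm e^{-t},\ \mathcal A)$ thus has density $\{1+o(1)\}Z_n(t)$ on $\mathcal N$.

**Lemma 4.** *In both cases of Theorem 1, $Z_n(L)\ge L^{-C}$ and $Z_n(L/4)\le CZ_n(L)$.*

*Proof.* For the gamma intensity, $g_{\mathbf h}(\vartheta^*)W$ is within constant factors of $\prod_jw_{h_j}^{d_j}$, where $d_j\ge1$ counts the groups containing component $j$. By (3), $Z_n(t)$ is within constant factors of the mean of $\mathrm e^{-tA}$ when the $k$ weights and their complement have the Dirichlet law with parameters $(d_1-\sigma_0,\dots,d_k-\sigma_0,c_0+k\sigma_0)$. Let $U$ be one minus the total weight of the common components. Then

$$
cU\le A\le cdU .\tag{10}
$$

If a common component exists, $U$ has a beta law, with first parameter $\beta>0$, say. Hence $Z_n(t)\asymp t^{-\beta}$ for $t\ge1$, and both claims follow.

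For the iterated gamma intensity, given $w$, the $A_l$ are independent gamma variables with shapes at most $c$. They are independent of the variables $a_{lh_j}$, $j\in S_l$, which determine $g_{\mathbf h}$ and the $B_l$. Put $W_0=\prod_lB_l/(A_l+B_l)$. Log-convexity of the gamma function gives $W\ge W_0$. Inequality (8) with $x=n^{-1/8}$ gives $W\le2^d\mathrm e^{LA/8}W_0$ on $\mathcal A$. Thus

$$
Z_n(L/4)\le2^d\,\mathbb E\sum_{\mathbf h}1_{\mathcal A}\,g_{\mathbf h}(\vartheta^*)\,W_0\,\mathrm e^{-LA/8}.
$$

Substitute $A_l=8A_l'$. The density of $A_l/8$ is at most $8^c$ times that of $A_l$, and $1_{\mathcal A}W_0$ is nonincreasing in each $A_l$. This gives $Z_n(L/4)\le2^d8^{cd}Z_n(L)$.

For the lower bound, keep only $\mathbf h=(1,\dots,k)$ and the event on which $a_{lj}\in[1,2]$ for $j\in S_l$ and all $A_l\le1/L$. This event has probability at least $bL^{-cd}$, and the integrand is bounded below on it. ∎

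We can now prove the theorem. Let $\Lambda_n(\vartheta)$ be the likelihood ratio of the oracle model against the truth. Near $\vartheta^*$, the derivatives of $\log f_{l,\vartheta}(y)$ up to order three are bounded by polynomials in $|y|$. Taylor's formula gives, uniformly for $|t|\le CL$,

$$
\log\Lambda_n(\vartheta^*+t/\sqrt n)=t^\top I\Delta_n-\tfrac12t^\top It+o_{\mathbb P^*}(1)(1+|t|^2).\tag{11}
$$

By (4), $f_l\ge(1-r)f_{l,\vartheta}$. Restricting the prior to $\mathcal A$, $r\le1/n$ and $|\vartheta-\vartheta^*|\le n^{-1/2}$, we obtain

$$
m_n\ge\mathrm e^{-O_{\mathbb P^*}(1)}\,n^{-D/2}Z_n(L).\tag{12}
$$

For $M\ge1$, let $E$ be the event that in every group $l$ the sample mean of $\mathbf e(Y_{li})$ is within $M/\sqrt n$ of $\Phi(G_l^*)$. Since $\|\mathbf e\|\le1$, Chebyshev's inequality gives $\mathbb P^*(E^c)\le C/M^2$. If $\max_l\|\Phi(\tilde p_l)-\Phi(G_l^*)\|\ge t/\sqrt n$ with $t\ge CM$, the bounded differences inequality gives $\mathbb P(E\mid\tilde p_1,\dots,\tilde p_d)\le\mathrm e^{-bt^2}$. In particular, $E\setminus\mathcal M$ is negligible. Combining (5), (12) and Lemmas 3 and 4, and then letting $M\to\infty$, yields

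$$
\Pi\big(\mathcal A\cap\mathcal M\cap\mathcal N\cap\{r\le n^{-1/2+\delta}\}\mid Y\big)\to1 .
$$

Next consider the window $F=\mathcal A\cap\mathcal N\cap\{n^{-1/2-\delta}<r\le n^{-1/2+\delta}\}$. Fix $\mathbf h$ and an $\omega$ compatible with $F$. By Lemma 1(i), the values of $\vartheta$ in $\mathcal N$ with $\max_l\|\Phi(\tilde p_l)-\Phi(G_l^*)\|\le t/\sqrt n$ form a set of diameter at most $Ct/\sqrt n$. Summing over integer $t$ gives

$$
\int_{\mathcal N}\mathbb P(E\mid\vartheta,\omega)\,\mathrm d\vartheta\le C_Mn^{-D/2}.
$$

Since $\delta<1/8$, we also have

$$
n^{(-1/2+\delta)A}-n^{(-1/2-\delta)A}\le2\delta LA\,\mathrm e^{-3LA/8}\le6\delta\,\mathrm e^{-LA/4}.
$$

By (9) and Lemma 4, $\mathbb P(F\cap E)\le C_M\delta\,n^{-D/2}Z_n(L)$, with $C_M$ not depending on $\delta$. It follows from (5) and (12) that

$$
\lim_{\delta\downarrow0}\limsup_n\mathbb E^*\,\Pi(F\mid Y)=0 .
$$

This proves the first requirement of Definition 1.

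On $\mathcal M\cap\{r\le n^{-1/2-\delta}\}$, inequality (6) gives $|\vartheta-\vartheta^*|\le CL/\sqrt n$. Let $O$ be the set of observations allocated to the parts $R_l$ in (4). By a binomial tail bound, the event $\{r\le n^{-1/2-\delta},\ |O|>n^{1/2-\delta/2}\}$ is negligible, and so its posterior probability vanishes. Up to a posterior probability whose mean tends to zero as $n\to\infty$ and then $\delta\downarrow0$, we may therefore restrict to the disjoint union over $\mathbf h$ of the events

$$
\mathcal A\cap\{r\le n^{-1/2-\delta}\}\cap\{|O|\le n^{1/2-\delta/2}\}\cap\{|\vartheta-\vartheta^*|\le CL/\sqrt n\}.
$$

The first three conditions involve only $\omega$ and $O$. The law of $O$ given the parameters depends only on the $r_l$. Hence, given $\omega$, $O$ and the data, the density of $\vartheta$ on the last ball is proportional to

$$
g_{\mathbf h}(\vartheta)\,\Lambda_n(\vartheta)\prod_{(l,i)\in O}\frac{\int K(Y_{li};\phi)R_l(\mathrm d\phi)}{f_{l,\vartheta}(Y_{li})}.
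$$

Here $R_l$ depends on $\vartheta$ only through the locations $\phi_{h_j}$ with $j\notin S_l$. The logarithm of each ratio thus has gradient in $\vartheta$ bounded by $C(1+Y_{li}^2)$, and $\max Y_{li}^2\le CL$ with probability tending to one. The logarithm of the product then varies by at most $CL^2n^{-\delta/2}$ over the ball.

The conditional density is therefore proportional to $\{1+o(1)\}\Lambda_n(\vartheta)$, uniformly in $\mathbf h$, $\omega$ and $O$. By (11) and dominated convergence, the law of $\sqrt n(\vartheta-\vartheta^*)$ under this density is within $o_{\mathbb P^*}(1)$ of $\mathrm N(\Delta_n,I^{-1})$ in total variation. Averaging over $\mathbf h$, $\omega$ and $O$, and letting $\delta\downarrow0$, proves Theorem 1.

Finally, (4) gives $\int t_i\,\mathrm d\tilde p_l=\int t_i\,\mathrm dG_{l,\vartheta}+O(r)$. By the delta method, the posterior law of $\sqrt n(\chi-\chi^*)-\dot\chi^\top\Delta_n$ converges weakly in probability to $\mathrm N(0,\tau^2)$, and so its quantiles converge. Since $\dot\chi^\top\Delta_n$ has the same limit law, Corollary 1 follows. ∎

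### A.2 Likelihood and prior mass bounds

For the location kernel and a probability measure $G$ on $\Theta$, put $u_{l,G}=\int K(\cdot\,;\phi)G(\mathrm d\phi)/f_l^*-1$. From now on $\|\cdot\|$ is the norm of $L^2(f_l^*)$, and $u_l=u_{l,\tilde p_l}$.

The next lemma combines polynomial interpolation, as in Wu and Yang (2020), with an inequality of Gassiat (2002). The boundedness of the likelihood ratio that it implies is studied by Zhang and Volgushev (2025).

**Lemma 5.** *For each $l$ there is a convex symmetric set $\mathcal U_l$ of real analytic functions, bounded by $H(y)=C\mathrm e^{C|y|}$ and compact both for locally uniform convergence and in $L^2(f_l^*)$, such that $u_{l,G}\in\|u_{l,G}\|\,\mathcal U_l$ for all $G$. In particular, $b\|u_l\|\le\|f_l-f_l^*\|_1\le\|u_l\|$.*

*Moreover, there is $\Xi_n=O_{\mathbb P^*}(1)$ such that, with probability tending to one,*

$$
-\Xi_n-Cn\|u_{l,G}\|^2\le\sum_i\log\{1+u_{l,G}(Y_{li})\}\le\Xi_n-bn\|u_{l,G}\|^2 .
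$$

*The upper bound holds for all $G$, and the lower bound for all $G$ with $\|u_{l,G}\|\le n^{-1/4}$.*

*Proof.* Let $Q_l(\phi)=\prod_{j\in S_l}(\phi-\phi_j^*)^2$. Hermite interpolation at the zeros of $Q_l$ gives

$$
K(y;\phi)/f_l^*(y)=\sum_{i<2|S_l|}\gamma_i(y)\phi^i+Q_l(\phi)R(y,\phi).
$$

The function $R$ is a divided difference, hence a multiple of an average of derivatives of the left side. So the $\gamma_i$, $R$ and $\partial_\phi R$ are bounded by $C\mathrm e^{C|y|}$. Integrating against $G-G_l^*$,

$$
u_{l,G}=\sum_i\gamma_i\int\phi^i\,\mathrm d(G-G_l^*)+\int R(\cdot,\phi)\,Q_l(\phi)\,G(\mathrm d\phi).
$$

Every polynomial $P(\phi)$ is the $\mathrm N(\phi,1)$ mean of a polynomial in $y$. By the Cauchy–Schwarz inequality, $|\int P\,\mathrm d(G-G_l^*)|\le C_P\|u_{l,G}\|$. This bounds the coefficients above, and also the mass of the positive measure $Q_l\,\mathrm dG$, because $\int Q_l\,\mathrm dG_l^*=0$.

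Let $\mathcal U_l$ consist of all functions $\sum_i\beta_i\gamma_i+\int R(\cdot,\phi)\varpi(\mathrm d\phi)$, where $\varpi$ is a signed measure and $\sum_i|\beta_i|+|\varpi|(\Theta)\le C$. These functions are analytic, and $\mathcal U_l$ is a continuous image of a weak* compact set. The two topologies coincide on it, and the comparison of norms follows by compactness.

The centred sums $\sum_i\{R(Y_{li},\phi)-\mathbb E^*R(Y_{li},\phi)\}$ are $O_{\mathbb P^*}(\sqrt n)$ uniformly in $\phi$, as one sees by integrating their derivative in $\phi$ and bounding variances. The same holds for the $\gamma_i$. Since $u_{l,G}$ has mean zero, $|\sum_iu_{l,G}(Y_{li})|\le O_{\mathbb P^*}(\sqrt n)\|u_{l,G}\|$ uniformly in $G$.

Let $u_-$ denote the negative part of $u$. By compactness and the envelope, the uniform law of large numbers applies to $\{u_-^2:u\in\mathcal U_l\}$. Also $\mathbb E^*u_-^2$ is bounded below over the elements with mean zero and norm one. The upper bound now follows from $\log(1+u)\le u-u_-^2/2$.

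For the lower bound, note that $\max_iH(Y_{li})=\exp\{O_{\mathbb P^*}(\sqrt L)\}$, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. ∎

**Lemma 6.** *For the generalized gamma intensity, bounded measurable $t_l\ge0$ and $\varepsilon>0$,*

$$
\Pi\Big(\int t_l\,\mathrm d\tilde p_l\le\varepsilon\ \text{ for all }l\in\mathcal L\Big)\le\exp\Big\{cd-c\,\varepsilon^{-\sigma}\inf_{\phi\in\Theta}\sum_{l\in\mathcal L}t_l(\phi)^\sigma\Big\}.
$$

*Proof.* The event implies $\sum_{l\in\mathcal L}\sum_h\zeta_{lh}\{1-t_l(\phi_h)/\varepsilon\}\ge0$. The Laplace transform in (2) is valid for $u\ge-1$. Given $w$ and the locations, the exponential of the double sum thus has mean

$$
\prod_{l\in\mathcal L}\exp\Big\{c-c\,\varepsilon^{-\sigma}\int t_l^\sigma\,\mathrm d\tilde p_0\Big\}.
$$

Apply Markov's inequality. ∎

**Lemma 7.** *Let $\varepsilon$ be small, and let $(p_{lh})_h$, $l\le d$, be probability vectors supported on $\{1,\dots,m\}$ whose positive entries exceed $\varepsilon$. Put $\mathcal W=\{\max_l\sum_h|\pi_{lh}-p_{lh}|\le6m\varepsilon\}$.*

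*(i) For fixed vectors, $\Pi(\mathcal W)\ge\varepsilon^C$ under the gamma and stable intensities, and $\Pi(\mathcal W)\ge\exp(-C\varepsilon^{-\sigma})$ under the generalized gamma intensity.*

*(ii) Under the generalized gamma intensity, if $p_{l1}\ge\eta>\varepsilon$ for all $l$, then*

$$
\Pi(\mathcal W)\ge\exp[-C\{m^2+m\log(1/\varepsilon)+1/\eta\}],
$$

*with $C$ not depending on $m$, $\eta$ or the vectors.*

*Proof.* It suffices that, for each $l$ and some $T>0$, we have $\zeta_{lh}\in T[p_{lh},p_{lh}+2\varepsilon]$ whenever $p_{lh}>0$, while the other $\zeta_{lh}$ sum to at most $T\varepsilon$. Given $w$, the probability that these constraints hold for the indices in a set $J$ is at least

$$
\Pi\Big(\sum_{h\in J}\zeta_{lh}\le T\varepsilon\;\Big|\;w\Big)\prod_{h\in J:\,p_{lh}>0}cw_h\,\rho\big(T[p_{lh},p_{lh}+\varepsilon]\big).\tag{13}
$$

Indeed, $\zeta_{lh}$ is the sum of the points of a Poisson process with intensity $cw_h\rho$. By the multivariate Mecke formula (Last and Penrose, 2018), (13) is the expected number of ways of selecting one point in each indicated interval so that the unselected points sum to at most $T\varepsilon$. There is at most one way, because $p_{lh}>\varepsilon$.

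For (i), let $J$ contain all indices, and restrict to an event of positive probability on which $w_1,\dots,w_m$ are bounded below. Taking $T=1$ in the gamma case and $T=1/\varepsilon$ in the stable case makes (13) at least $\varepsilon^C$.

In the generalized gamma case take $T=\varepsilon^{-\sigma}$. The product in (13) is at least $\exp(-C\varepsilon^{-\sigma})$. So is the probability that no point exceeds $b\varepsilon$. For small $b$, the points below $b\varepsilon$ have expected sum at most $\varepsilon^{1-\sigma}/2=T\varepsilon/2$. Markov's inequality completes (i).

For (ii), require $1-\nu_1\in[\varepsilon^2/2,\varepsilon^2]$ and $\nu_h\in[1/4,1/2]$ for $2\le h\le m$. This has probability at least $\varepsilon^C\mathrm e^{-Cm^2}$, and it gives $w_h\ge\varepsilon^22^{-m-1}$ for $h\le m$. With conditional probability bounded below, $\zeta_{l1}\in[1,2]$ for all $l$.

Apply (13) with $T=\zeta_{l1}/p_{l1}\in[1,2/\eta]$ and $J=\{h\ge2\}$. The first factor is at least $1/2$, since the sum has mean at most $c\varepsilon^2$. Moreover $\rho(T[p,p+\varepsilon])\ge b\varepsilon^2\mathrm e^{-2Tp}$ for $\varepsilon<p\le1$. Multiplying these bounds proves (ii). ∎

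For the location kernel, apply Lemma 7 to the true weights, labelling a common component as the first when there is one. Require in addition that $|\phi_j-\phi_j^*|\le\varepsilon$ for $j\le k$, which costs a factor $b\varepsilon^k$. On the resulting event, $r$, $|\vartheta-\vartheta^*|$ and all the $\|u_l\|$ are at most $C\varepsilon$. After rescaling $\varepsilon$,

$$
\Pi\big(r\le\varepsilon,\ |\vartheta-\vartheta^*|\le\varepsilon,\ \max_l\|u_l\|\le\varepsilon\big)\ge
\begin{cases}\varepsilon^C&\text{in the cases of Theorem 3(iii)},\\ \exp(-C\varepsilon^{-\sigma})&\text{for the generalized gamma intensity.}\end{cases}\tag{14}
$$

### A.3 Proof of Theorem 2

Put $\varepsilon=n^{-1/2}$, fix $M\ge1$, and let $\mathcal B(s)=\{|\vartheta-\vartheta^*|\le M\varepsilon,\ r\le s\varepsilon\}$. On $\mathcal B(2)$ we have $\|u_l\|\le C\varepsilon$. By Lemma 5 the log likelihood ratio is uniformly $O_{\mathbb P^*}(1)$ there. Hence, for $\eta<1$,

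$$
\Pi(\mathcal B(\eta)\mid Y)\le O_{\mathbb P^*}(1)\,\Pi(\mathcal B(\eta))/\Pi(\mathcal B(2)),
$$

where the random factor does not depend on $\eta$. For large $M$, the oracle property would give $\liminf_n\mathbb E^*\Pi(\mathcal B(\eta)\mid Y)\ge1/2$ for every $\eta>0$. It therefore suffices to show that the upper limit of the prior ratio tends to zero with $\eta$.

In case (i) we have $U=1$ in (10), so $A\ge c$. By (9), the prior ratio is at most $\{1+o(1)\}\eta^c$.

In case (ii), sum over $k$-tuples by means of (3). Let $y$ be the mass of $\tilde p_0$ outside the tuple, and write $w_{h_j}=(1-y)\bar w_j$. Let $\zeta_{l0}$ be the sum of the $\zeta_{lh}$ outside the tuple. For the stable intensity,

$$
\zeta_{l0}=(cy)^{1/\sigma}X_{l0},\qquad\zeta_{lh_j}=\{c(1-y)\bar w_j\}^{1/\sigma}X_{lj},
$$

with independent standard positive stable variables $X_{lj}$. Hold $\bar w$, the $X_{lj}$ and the locations fixed. Then $\vartheta$ does not depend on $y$. In the coordinate $t=\log\{y/(1-y)\}$, the measure (3) has density proportional to $y^{c_0+k\sigma_0}(1-y)^{-k\sigma_0}$. Its logarithmic derivative in $t$ is at least $\gamma=\min(c_0+k\sigma_0,k\sigma_0)>0$.

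The translation $t\mapsto t+\sigma\log(1/\eta)$ multiplies each ratio $\zeta_{l0}/\zeta_{lh_j}$ by $1/\eta$, so it maps $\mathcal B(\eta)$ into $\mathcal B(2)$. It multiplies the density by at least $\eta^{-\sigma\gamma}$. The prior ratio is thus at most $\eta^{\sigma\gamma}$.

The generalized gamma law is the stable law multiplied by $\exp(cd-T)$, where $T=\sum_{l,h}\zeta_{lh}$. The translation decreases the $\zeta_{lh_j}$, and it leaves the remaining mass of group $l$ below $2\varepsilon\sum_{j\in S_l}\zeta_{lh_j}$. So it increases $T$ by at most $2\varepsilon T$. Since $\Pi(T>1/\varepsilon)\le\exp(cd-1/\varepsilon)$,

$$
\Pi(\mathcal B(\eta))\le\mathrm e^2\eta^{\sigma\gamma}\,\Pi(\mathcal B(2))+\exp(cd-1/\varepsilon).
$$

By (14), the last term is $o\{\Pi(\mathcal B(2))\}$. ∎

### A.4 Proof of Theorem 3

For (iii), Lemma 5 and (14) with $\varepsilon=n^{-1/2}$ give $m_n\ge n^{-C}$ with probability tending to one. Where $\max_l\|u_l\|>M\sqrt{L/n}$, the likelihood ratio is at most $O_{\mathbb P^*}(1)\,n^{-bM^2}$. It remains to take $M$ large.

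For (i), note that $n\varepsilon_n^2=\varepsilon_n^{-\sigma}$. Lemma 5 and (14) give $m_n\ge\exp(-Cn\varepsilon_n^2)$ with probability tending to one, and the upper bound follows as before.

For the lower bound, the polynomials $Q_l$, $l\in\mathcal L$, have no common zero. So $\sum_{l\in\mathcal L}Q_l^\sigma$ is bounded away from zero on $\Theta$. Since $\int Q_l\,\mathrm d\tilde p_l\le C\|u_l\|$, Lemma 6 gives

$$
\Pi\Big(\max_{l\in\mathcal L}\|u_l\|\le\beta\varepsilon_n\Big)\le\exp(cd-b\beta^{-\sigma}n\varepsilon_n^2).
$$

For a small fixed $\beta>0$, (5) shows that this event has vanishing posterior probability. The comparison of norms in Lemma 5 completes (i).

For (ii), we show that the posterior spread is $o(\varepsilon_n)$. The argument is a leave-one-out form of the idea that fluctuations of the disorder select a single phase; compare Aizenman and Wehr (1990).

Condition the prior on $\{\max_l\|u_l\|\le M\varepsilon_n\}$. For large $M$ this changes the posterior by $o_{\mathbb P^*}(1)$ in total variation. Write $\langle\cdot\rangle$ for expectation under the resulting posterior. Fix $l$, and let $\langle\cdot\rangle_-$, $\mathrm{Var}_-$ and $\mathrm{Cov}_-$ refer to the same posterior with $Y_{l1}$ deleted. Put $z_l=u_l/\varepsilon_n\in M\mathcal U_l$.

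Take a bounded function $t$ with $\int tf_l^*=0$. The variable $\theta=\int tz_lf_l^*$ is bounded. Bayes' formula gives the identity

$$
\langle\theta\rangle-\langle\theta\rangle_-=\varepsilon_n\mathrm{Cov}_-\{\theta,z_l(Y_{l1})\}-\varepsilon_n\langle z_l(Y_{l1})\rangle_-\big(\langle\theta\rangle-\langle\theta\rangle_-\big).\tag{15}
$$

The right side is $O\{\varepsilon_nH(Y_{l1})\}$. Substituting this bound back shows that the last term is $O\{\varepsilon_n^2H(Y_{l1})^2\}$. Multiply (15) by $t(Y_{l1})$ and take expectations. Since $Y_{l1}$ is independent of the deleted posterior,

$$
\mathbb E^*[t(Y_{l1})\langle\theta\rangle]=\varepsilon_n\,\mathbb E^*\mathrm{Var}_-(\theta)+O(\varepsilon_n^2).
$$

By symmetry, $t(Y_{l1})$ on the left can be replaced by the sample mean of the $t(Y_{li})$. The left side is therefore $O(n^{-1/2})$, and

$$
\mathbb E^*\mathrm{Var}_-(\theta)=O\big(n^{-1/2}\varepsilon_n^{-1}+\varepsilon_n\big)\to0 .
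$$

Identity (15), applied to $\theta$ and to $\theta^2$, shows that restoring $Y_{l1}$ changes this expected variance by $O(\varepsilon_n)$.

Such functions $t$ are dense among the centred elements of $L^2(f_l^*)$, and $\mathcal U_l$ is compact. Projecting onto the span of finitely many of them gives $\mathbb E^*\langle\|z_l-\langle z_l\rangle\|^2\rangle\to0$. The two topologies of Lemma 5 coincide on $2M\mathcal U_l$, so $\sup_{y\in B}|z_l(y)-\langle z_l\rangle(y)|$ tends to zero in posterior probability. Both endpoints of $\mathcal C_{nl}(y)$ therefore equal

$$
f_l^*(y)\big[1+\varepsilon_n\{\langle z_l\rangle(y)+o_{\mathbb P^*}(1)\}\big],\qquad\text{uniformly in }y\in B .\tag{16}
$$

By the lower bound in (i), with probability tending to one some $l\in\mathcal L$ has $\|\langle z_l\rangle\|\ge\beta/2$. The set $\{z\in M\mathcal U_l:\|z\|\ge\beta/2\}$ is a compact family of nonzero analytic functions, each with finitely many zeros in the closure of $B$. By compactness, $\mathrm{Leb}\{y\in B:|z(y)|\le\eta\}\to0$ as $\eta\downarrow0$, uniformly over this family. Together with (16), this proves (ii). ∎

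### A.5 Proof of Theorem 4

We use Lemma 3.1 of Ghosal and van der Vaart (2001) in the following form. Fix $v_0>0$ and $C_1>0$. Any probability measure on $[-C_1\sqrt L,C_1\sqrt L]$ can be replaced by one with $O(L)$ atoms in that interval, so that its convolution with $\mathrm N(0,v_0)$ changes by $O(n^{-4})$ in supremum norm. By the Gaussian tail bound, the change in $L^1$ is then $O(n^{-3})$.

Let $v_0$ be half the smallest true variance. Each $f_l^*$ is the convolution of $\mathrm N(0,v_0)$ with a finite Gaussian mixture $F_l$, whose density is positive. With $F_0$ uniform on $[0,1]$ and $\eta_0>0$ small, we can write $F_l=\eta_0F_0+(1-\eta_0)F_l'$ for probability measures $F_l'$.

Restrict each $F_l'$ to $[-C_1\sqrt L,C_1\sqrt L]$, with $C_1$ large, and renormalize. Discretize these measures and $F_0$ as above. In the resulting approximations of the $F_l$, delete the weights not exceeding $n^{-3}$ and renormalize again. We obtain $m=O(L)$ means $|\mu_h|\le C_1\sqrt L$ and probability vectors $(p_{lh})_h$ such that

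$$
\Big\|\sum_{h\le m}p_{lh}\mathrm N(\cdot\,;\mu_h,v_0)-f_l^*\Big\|_1\le CLn^{-3}.
$$

If the heaviest atom of the discretization of $F_0$ is labelled first, then $p_{l1}\ge b/L$ for every $l$.

Apply Lemma 7(ii) with $\varepsilon=n^{-3}$. Require also that $\phi_h$ be within $\varepsilon$ of $(\mu_h,v_0)$ for $h\le m$. By the assumption on $P_0$, each of these location events has probability at least $n^{-C}$. The whole event has prior probability at least $\exp(-CL^2)$, and on it $\max_l\|f_l-f_l^*\|_1\le CLn^{-3}$.

For any such parameter, the likelihood ratio $\Lambda$ satisfies $\mathbb E^*|\Lambda-1|\le CLn^{-2}$. By Fubini's theorem and Markov's inequality, $m_n\ge\frac12\exp(-CL^2)$ with probability tending to one.

Finally, let $t_l$ be the indicator of $\Theta\setminus\bigcup_{j\in S_l}V_j$. The balls are disjoint and $\mathcal L$ is discordant, so $\sum_{l\in\mathcal L}t_l^\sigma\ge1$ everywhere. Lemma 6 gives

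$$
\Pi\Big(\max_{l\in\mathcal L}\int t_l\,\mathrm d\tilde p_l\le\beta L^{-2/\sigma}\Big)\le\exp(cd-c\beta^{-\sigma}L^2).
$$

For small $\beta>0$, (5) shows that the posterior probability of this event tends to zero. ∎
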